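\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{pxfonts}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=0pt,parsep=0pt,topsep=4pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
\newcommand{\may}{\Diamondright}
\newcommand{\anyto}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\gmust}{\mathrel{\triangleright_{\Box}}}
\newcommand{\gmay}{\mathrel{\triangleright_{\Diamond}}}
\newcommand{\klone}{\texorpdfstring{KL$_1$}{KL1}}
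\newcommand{\kltwo}{\texorpdfstring{KL$_2$}{KL2}}
\newcommand{\kld}{KL$_1^{\vee}$}
\newcommand{\kltwod}{KL$_2^{\vee}$}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\arb}{\mathrm{arb}}
\newcommand{\lm}{\mathrm{lm}}
\newcommand{\out}{\mathit{out}_1}
\newcommand{\outw}{\mathit{out}_1^{\omega}}
\newcommand{\stp}{\mathit{step}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\Forb}{\mathit{Forb}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Atoms}{\mathcal{A}}
\newcommand{\Cons}{\mathcal{C}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\cmp}[1]{\overline{#1}}
\newcommand{\nt}{\mathord{\sim}}

\title{Completeness for Infinite Sets of KL$_1$ Rules:\\
Least Models and Infinitary Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic \klone{} of Evans, Sergot and Stephenson, a set of conditional
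imperatives and permissives entails a rule if adding the rule changes no
outcome. Presa, D'Asaro and Badino recently gave a calculus \kld{} that is
complete for finite sets of rules. We prove completeness theorems for
arbitrary sets. Under the least-model semantics, which allows infinitely
many steps, \kld{} is sound and complete as it stands. Under the operational
semantics, which allows only finitely many, it derives exactly the
entailments that survive every substitution of atoms for atoms. It is
incomplete for that semantics even when inputs may be infinite, which
answers a question of those authors. For finite inputs, and again for
arbitrary inputs, one infinitary rule makes it sound and complete for all
sets of rules. No effective calculus can do this, since the operational
consequences of a decidable set of rules can be $\Pi^0_2$-complete. For
\kltwo{}, the extension with negation, we obtain the corresponding theorems
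for least models and for arbitrary inputs, and show that finite-input
entailment is not monotone on infinite sets. Finally, the original calculi
of both logics are incomplete for finite sets of rules, and stay so after
adding all sound inferences with at most $k$ premises, for any fixed $k$.
\end{abstract}
\medskip
\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Conditional imperatives
$\cdot$ Permissives $\cdot$ Strong completeness $\cdot$ Compactness $\cdot$
Infinitary rules

\section{Introduction}

Evans, Sergot and Stephenson~\cite{ESS20} (ESS) treat Kant's rules as
procedures for generating acts. Their logic \klone{} has imperatives
$B\must C$, which require some act in $C$ once all acts in $B$ are
performed, and permissives $B\may C$, which allow the acts in $C$ under the
same condition. Applying a set $R$ of rules to an input produces a family of
outcomes, and $R$ entails $r$ if $R$ and $R\cup\{r\}$ always produce the
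same family. The logic \kltwo{} adds negated atoms.

ESS conjectured that their calculus for \klone{} is complete. Presa, D'Asaro
and Badino~\cite{PDB26} (PDB) refuted the conjecture and strengthened one
inference rule. Their main theorem says that the resulting calculus \kld{}
is complete for \emph{finite} $R$~\cite[Thm.~23]{PDB26}, and they prove the
same for \kltwod{}, its counterpart for \kltwo. For infinite $R$ they show
that completeness fails when inputs are finite. They leave open whether it
holds when inputs are arbitrary, and whether the original calculus of
\kltwo{} is complete. We know of no later work on these questions.

The definitions of ESS admit three readings, which agree on finite rule
sets: finitely many steps from a finite input, finitely many steps from an
arbitrary input, and least models of definite programs. This paper gives a
sound and complete calculus for \klone{} under each reading, with no
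restriction on $R$. The results are these.
\begin{enumerate}
\item With arbitrary inputs, operational entailment is not compact, so \kld{}
  is incomplete (Section~\ref{sec:counter}). This settles the first
  question.
\item Under the least-model reading, \kld{} is sound and complete for all
  sets of rules (Theorem~\ref{thm:main}). Derivability also coincides with
  operational entailment under all substitutions.
\item Under each operational reading, \kld{} together with one infinitary
  rule is sound and complete for all sets of rules
  (Theorem~\ref{thm:limit}). The two rules allow one to assume that all but
  finitely many acts are forbidden, or permitted, respectively.
\item These results are sharp (Section~\ref{sec:optimal}). Both operational
  readings are $\Pi^0_2$-complete for a fixed decidable $R$. We characterize
  the $R$ for which no infinitary rule is needed, whatever permissives are
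  added; for finite inputs the necessity half assumes that $R$ omits some
  atom. We also show that sound inferences with a bounded number of premises
  cannot complete the calculus of ESS.
\item For \kltwo{} (Section~\ref{sec:kl2}), the least-model and
  arbitrary-input completeness theorems hold for all rule sets. With finite
  inputs, \kltwod{} is complete when there are finitely many imperatives,
  but in general entailment is not monotone. The original calculus of
  \kltwo{} is incomplete, which settles the second question.
\end{enumerate}

Our main semantic tool comes from logic programming. We evaluate rules at
pairs of sets of atoms. These are the here-and-there models, or SE-models,
of~\cite{LPV01,Turner03}, in the form that Liu and
Truszczy\'nski~\cite{LT06} gave them for the monotone-constraint programs
of~\cite{MNT08}. The least-model case of Proposition~\ref{prop:pairs} is a
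variant of the characterizations of equivalence in those papers. Eiter, Fink
and Woltran~\cite{EFW07} showed that some characterizations of uniform
equivalence fail for infinite programs. Wong~\cite{Wong08} axiomatized
SE-consequence for disjunctive programs, in a language with default negation
that \klone{} lacks. Our completeness proof combines a Lindenbaum
construction with an idea of PDB: the acts available at a stage serve as a
disjunction of intermediaries.

Section~\ref{sec:philosophy} comments on the interpretation of the results,
and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of~\cite{ESS20,PDB26}, except that models, inputs and
outcomes may be infinite unless we say otherwise. We use the axiom of
choice.

\subsection{Syntax}

Fix an infinite set $\Atoms$ of atoms, of any cardinality. For finite
$B,C\subseteq\Atoms$ there are two \emph{rules} with \emph{body} $B$ and
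\emph{head} $C$, the imperative $B\must C$ and the permissive $B\may C$. The
notation $B\anyto C$ covers both. An empty body is written $\top$ and an
empty head $\bot$. In a body, $A\wedge b$ means $A\cup\{b\}$; in a head,
$b_1\vee\dots\vee b_n$ means $\{b_1,\dots,b_n\}$. A \emph{substitution} is
any map $\sigma\colon\Atoms\to\Atoms$. It acts on a rule by taking the
images of its body and head.

\subsection{Outcomes}

A set $X$ of atoms satisfies every permissive, and it satisfies $B\must C$
unless $B\subseteq X$ and $C\cap X=\emptyset$. It is a \emph{model} of $R$,
written $X\models R$, if it satisfies all members of $R$. Let $\stp(R,X)$ be
the union of the heads of those rules of $R$ whose bodies are included in
$X$.

\begin{definition}[Operational outcomes {\cite[Def.~2]{ESS20}}]
A \emph{trace} from $A$ to $X$ is a finite sequence $A=X_0,\dots,X_n=X$ with
$X_{k+1}=X_k\cup\{t_k\}$ and $t_k\in\stp(R,X_k)$. The set $\out(R,A)$
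consists of the models of $R$ reached by a trace from $A$.
\end{definition}

\begin{definition}[Least-model outcomes]
For $A\subseteq X$ put $A_0=A$, $A_{k+1}=A_k\cup(\stp(R,A_k)\cap X)$ and
$\cl_R(A,X)=\bigcup_k A_k$. Let
\[
\outw(R,A)=\{\,X\supseteq A\mid X\models R,\ \cl_R(A,X)=X\,\}.
\]
\end{definition}

As bodies are finite, $\cl_R(A,X)$ is the least $Y$ with
$A\subseteq Y\subseteq X$ and $\stp(R,Y)\cap X\subseteq Y$. The sequence
$(A_k)$ is the canonical computation of~\cite{LT06,MNT08}, started at $A$.

\begin{remark}[Definite programs]
The function $\outw$ restates the least-model semantics
of~\cite[\S3.3]{ESS20}. For each $B\anyto C\in R$ choose $C'\subseteq C$,
non-empty if the rule is an imperative with $C\neq\emptyset$, and form the
definite program of all clauses $c\leftarrow B$ with $c\in C'$. Let $X$ be
its least model including $A$. The $k$th stage of this least model is
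included in $A_k$, so $X\in\outw(R,A)$ provided $X\models R$. Conversely,
given $X\in\outw(R,A)$, choose $C'=C\cap X$ if $B\subseteq X$ and $C'=C$
otherwise. The stages of this program are the $A_k$, so its least model
including $A$ is $X$.
\end{remark}

\begin{lemma}[Traces]\label{lem:traces}
$\out(R,A)=\{X\in\outw(R,A)\mid X\setminus A\text{ is finite}\}$.
\end{lemma}

\begin{proof}
A trace from $A$ to $X$ adds finitely many atoms and has $X_k\subseteq A_k$
for all $k$. Conversely, if $\cl_R(A,X)=X$ and $X\setminus A$ is finite, add
the members of $X\setminus A$ in order of their first appearance in the
$A_k$. This is a trace.
\end{proof}

\subsection{Entailment}

\begin{definition}[Three readings]
For a set $R$ of rules and a rule $r$, write
\begin{align*}
R\models_\fin r &\quad\text{if }\out(R,A)=\out(R\cup\{r\},A)\text{ for all finite }A,\\
R\models_\arb r &\quad\text{if }\out(R,A)=\out(R\cup\{r\},A)\text{ for all }A,\\
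R\models_\lm r &\quad\text{if }\outw(R,A)=\outw(R\cup\{r\},A)\text{ for all }A.
\end{align*}
\end{definition}

The first two are the readings of~\cite[Def.~5]{ESS20} that PDB distinguish;
we call them \emph{operational}. By Lemma~\ref{lem:traces}, $R\models_\lm r$
implies $R\models_\arb r$, which implies $R\models_\fin r$. Restricting the
third reading to finite inputs does not change it
(Proposition~\ref{prop:pairs}).

\subsection{The inference rules}

Figure~\ref{fig:rules} lists the inference rules. The \emph{original
calculus}~\cite[Fig.~2]{ESS20} has all of them except \rn{may-trans-disj}.
The calculus \kld{}~\cite[Def.~11]{PDB26} has all of them except
\rn{may-trans}. The imperatives in these two rules, which the cited papers
call side conditions, count as premises. We write $R\vdash r$ if $r$ is
derivable from $R$ in \kld. Every inference has finitely many premises, so a
derivation uses only finitely many members of $R$. Note that $A\may\bot$ is
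always derivable, by \rn{may-id} and \rn{may-so}. Hence $R\vdash A\may C$ if
and only if $R\vdash A\may c$ for all $c\in C$.

\begin{figure}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Name & Premises & Conclusion\\
\midrule
\rn{must-id} & none, for $A\neq\emptyset$ & $A\must A$\\
\rn{must-si} & $A\must B$, where $A\subseteq A'$ & $A'\must B$\\
\rn{must-union} & $A\must B$;\quad $A\may C$ & $A\must B\cup C$\\
\rn{must-trans} & $A\must B$;\quad $A\wedge b\must C$ for all $b\in B$ & $A\must C$\\
\rn{quod-libet} & $A\must\bot$ & $A\must B$\\
\rn{may-id} & none & $A\may A$\\
\rn{may-si} & $A\may B$, where $A\subseteq A'$ & $A'\may B$\\
\rn{may-union} & $A\may B$;\quad $A\may C$ & $A\may B\cup C$\\
\rn{may-so} & $A\may B$, where $B'\subseteq B$ & $A\may B'$\\
\rn{may-must} & $A\must B$ & $A\may B$\\
\rn{may-falsum} & $A\wedge b\must\bot$ & $A\may b$\\
\midrule
\rn{may-trans} & $A\may B$;\quad $A\wedge b\may C$ for all $b\in B$; & $A\may C$\\
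 & for each $c\in C$, some $A\wedge c\must b$ with $b\in B$ & \\
\rn{may-trans-disj} & $A\may B$, where $B\neq\emptyset$;\quad
   $A\wedge b\may C$ for all $b\in B$; & $A\may C$\\
 & $A\wedge c\must B$ for all $c\in C$ & \\
\bottomrule
\end{tabular}
\caption{The inference rules of~\cite{ESS20} and~\cite{PDB26}}
\label{fig:rules}
\end{figure}

\section{A Counterexample for Arbitrary Inputs}
\label{sec:counter}

For finite inputs, PDB refute compactness with
$R_\infty=\{\top\must a\mid a\in\Atoms\}$, which has no finite
model~\cite[Rem.~25]{PDB26}. With arbitrary inputs every model is an outcome
from itself, so a different example is needed. For a set $K$ of atoms let
\[
R_K=\{\,a\must a'\mid a,a'\in K\,\}.
\]
Each model of $R_K$ either includes $K$ or is disjoint from it.

\begin{theorem}[Incompleteness for arbitrary inputs]\label{thm:counter}
Let $K$ be infinite, $c\in K$ and $r=\top\may c$. Then $R_K\models_\arb r$,
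but no finite subset of $R_K$ entails $r$ under any of the three readings.
Hence no calculus that is sound for finite rule sets, and whose derivations
use finitely many premises, is complete for $\models_\arb$.
\end{theorem}

\begin{proof}
Since $r$ is a permissive, $\out(R_K,A)\subseteq\out(R_K\cup\{r\},A)$. Let
$X$ belong to the second set, and fix a trace from $A$ to $X$. If $A$ meets
$K$, then $c\in\stp(R_K,A)$, so this is also a trace for $R_K$. If $A$ does
not meet $K$, then $X\cap K$ is finite and therefore empty, so the trace
never uses $r$. Either way $X\in\out(R_K,A)$.

Let $R'\subseteq R_K$ be finite. No rule of $R'$ has an empty body, so
$\out(R',\emptyset)=\{\emptyset\}$. Under $R'\cup\{r\}$ we can add $c$ to
$\emptyset$ and then add the head of a violated imperative as long as there
is one. This stops after finitely many steps, at an outcome that contains
$c$.
\end{proof}

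The three readings are thus distinct: $R_K\not\models_\lm r$, because $r$
creates the least-model outcome $K$ from $\emptyset$, and $R_K$ entails
$c\must\bot$ for finite inputs only.

\section{The Limit Rules}
\label{sec:rules}

For a finite set $F$ of atoms let
\[
\Forb(F)=\{\,a\must\bot\mid a\notin F\,\},\qquad
\Free(F)=\{\,\top\may a\mid a\notin F\,\}.
\]
The first set forbids all acts outside $F$, and the second permits them all.

\begin{definition}[Limit rules]
The \emph{limit rules} are
\[
\rn{must-limit}\;
\frac{R\cup\Forb(F)\vdash_\fin r\ \text{ for all finite }F}{R\vdash_\fin r}
\]
and
\[
\rn{may-limit}\;
\frac{R\cup\Free(F)\vdash_\arb r\ \text{ for all finite }F}{R\vdash_\arb r}.
\]
Here $\vdash_\fin$ is the least relation closed under \rn{must-limit} such
that, for every $R$, the set $\{r\mid R\vdash_\fin r\}$ includes $R$ and is
closed under the rules of \kld. The relation $\vdash_\arb$ is defined in the
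same way from \rn{may-limit}.
\end{definition}

Both rules discharge assumptions. When $\Atoms$ is countable they are
$\omega$-rules.

\begin{example}
Let $F$ be finite. In Theorem~\ref{thm:counter}, choose $a\in K\setminus F$.
From $R_K\cup\Free(F)$ we get $\top\may a$, $a\may c$ and $c\must a$, and so
$\top\may c$ by \rn{may-trans-disj}. Thus $R_K\vdash_\arb\top\may c$.
Similarly, $R_\infty\cup\Forb(F)$ contains $\top\must a$ and $a\must\bot$
for any $a\notin F$, so $R_\infty\vdash_\fin\top\must\bot$.
\end{example}

\section{Soundness}
\label{sec:soundness}

\subsection{A characterization of entailment by pairs}

\begin{definition}[Pairs]
A \emph{pair} $(Y,X)$ consists of sets $Y\subseteq X\subseteq\Atoms$. Its
\emph{gap} is $X\setminus Y$. It \emph{refutes} the rule $r=B\anyto C$ if
\begin{enumerate}[label=(R\arabic*)]
\item $X$ does not satisfy $r$, or
\item $B\subseteq Y$ and $C$ meets $X\setminus Y$.
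\end{enumerate}
Otherwise it \emph{satisfies} $r$. Every pair is \emph{$\lm$-admissible}. A
pair is \emph{$\arb$-admissible} if its gap is finite, and
\emph{$\fin$-admissible} if $X$ is finite.
\end{definition}

We write $(Y,X)\Vdash R$ if the pair satisfies every rule in $R$.
Equivalently, $X\models R$ and $\stp(R,Y)\cap X\subseteq Y$.

\begin{lemma}[cf.~{\cite[\S\S2.1, 3.1]{LT06}}]\label{lem:pairs}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $(X,X)\Vdash R$ if and only if $X\models R$.
\item If $(Y,X)\Vdash R$ and $T\subseteq X$ is a model of $R$, then
  $(Y\cap T,T)\Vdash R$.
\item If $A\subseteq X$ and $X\models R$, then $\cl_R(A,X)\in\outw(R,A)$.
\item Let $A\subseteq X$. Then $X\in\outw(R,A)$ if and only if
  $(X,X)\Vdash R$ and there is no $Y$ with $A\subseteq Y\subsetneq X$ and
  $(Y,X)\Vdash R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the gap is empty. For (b),
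$\stp(R,Y\cap T)\cap T\subseteq\stp(R,Y)\cap X\cap T\subseteq Y\cap T$. For
(c), let $T=\cl_R(A,X)$. If $B\must C\in R$ and $B\subseteq T$, then
$\emptyset\neq C\cap X\subseteq T$; so $T\models R$. The stages of
$\cl_R(A,X)$ lie in $T$, so they are also the stages of $\cl_R(A,T)$, which
therefore equals $T$. Part (d) follows from the description of $\cl_R(A,X)$
as a least set.
\end{proof}

\begin{proposition}[Characterization]\label{prop:pairs}
Let $x\in\{\fin,\arb,\lm\}$. Then $R\models_x r$ if and only if every
$x$-admissible pair that satisfies $R$ satisfies $r$. Moreover, in the
definition of $\models_\lm$ it suffices to consider finite inputs.
\end{proposition}

\begin{proof}
($\Leftarrow$) By assumption, $R$ and $R\cup\{r\}$ are satisfied by the same
admissible pairs. By Lemma~\ref{lem:pairs}(d), whether $X$ is a least-model
outcome from $A$ depends only on the pairs $(Y,X)$ with
$A\subseteq Y\subseteq X$. This settles $x=\lm$. For the other readings,
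Lemma~\ref{lem:traces} lets us assume that $X\setminus A$ is finite. Then
all these pairs have finite gaps, and they are $\fin$-admissible if $A$ is
finite.

($\Rightarrow$) Let an admissible pair $(Y,X)$ satisfy $R$ and refute
$r=B\anyto C$. In case (R1), $X$ is an outcome of $R$ from the input $X$,
but not an outcome of $R\cup\{r\}$. In case (R2), take
$c\in C\cap(X\setminus Y)$ and let $T=\cl_R(Y\cup\{c\},X)$. Then
$T\in\outw(R,Y\cup\{c\})$ by Lemma~\ref{lem:pairs}(c). As $c\in T$, the set
$T$ satisfies $r$. As $c\in\stp(\{r\},Y)$, it follows that
$T\in\outw(R\cup\{r\},Y)$. But $(Y,T)\Vdash R$ by Lemma~\ref{lem:pairs}(b),
and $Y\neq T$, so $T\notin\outw(R,Y)$. If $x\neq\lm$, then $T\setminus Y$ is
finite and Lemma~\ref{lem:traces} gives the same for $\out$. If $x=\fin$,
the inputs $X$ and $Y$ are finite. Hence $R\not\models_x r$.

For the last claim, use the finite input $B$ instead. In case (R1),
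$\cl_R(B,X)$ belongs to $\outw(R,B)$ and does not satisfy $r$. In case (R2),
$T=\cl_R(B\cup\{c\},X)$ belongs to $\outw(R\cup\{r\},B)$ as before, and the
pair $(Y\cap T,T)$ shows that $T\notin\outw(R,B)$.
\end{proof}

\subsection{Soundness of the three calculi}

\begin{lemma}\label{lem:sound}
The rules satisfied by a fixed pair $(Y,X)$ are closed under every inference
of Fig.~\ref{fig:rules}. In particular, a model of $R$ satisfies every rule
derivable from $R$.
\end{lemma}

\begin{proof}
The identity rules, the two \rn{si} rules, the union rules, \rn{may-so} and
\rn{may-must} are immediate from (R1) and (R2). The premise of
\rn{quod-libet} says that $A\not\subseteq X$, and then no rule with body $A$
is refuted. The premise of \rn{may-falsum} says that
$A\cup\{b\}\not\subseteq X$, which excludes (R2) for $A\may b$.

For \rn{must-trans}, if $A\subseteq X$, the first premise gives
$b\in B\cap X$, and $A\wedge b\must C$ shows that $C$ meets $X$. This
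excludes (R1). It remains to exclude (R2) for the three transitivity rules.
Let $A\subseteq Y$ and $c\in C\cap X$. There is some $b\in B\cap X$: use
$A\must B$ for \rn{must-trans}, and the imperative with body $A\wedge c$ for
the other two. The premise $A\anyto B$ gives $b\in Y$, and then
$A\wedge b\anyto C$ gives $c\in Y$. The last claim follows with
Lemma~\ref{lem:pairs}(a).
\end{proof}

Directly from the definitions,
\begin{equation}\label{eq:limit}
(Y,X)\Vdash\Forb(F)\iff X\subseteq F,\qquad
(Y,X)\Vdash\Free(F)\iff X\setminus Y\subseteq F.
\end{equation}

\begin{theorem}[Soundness]\label{thm:sound}
For every set $R$ of rules, $R\vdash r$ implies $R\models_\lm r$, and
$R\vdash_x r$ implies $R\models_x r$ for $x\in\{\fin,\arb\}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pairs} and Lemma~\ref{lem:sound}, under each
reading the consequences of $R$ include $R$ and are closed under the rules
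of \kld. By~\eqref{eq:limit}, a $\fin$-admissible pair $(Y,X)$ satisfies
$\Forb(X)$, and an $\arb$-admissible one satisfies $\Free(X\setminus Y)$.
Hence $\models_\fin$ is closed under \rn{must-limit}, and $\models_\arb$
under \rn{may-limit}.
\end{proof}

\section{Completeness}
\label{sec:completeness}

Fix any set $R$ of rules. For an arbitrary set $Z$ of atoms, write
$Z\gmust C$ if $R\vdash B\must C$ for some finite $B\subseteq Z$, and
$Z\gmay C$ if $R\vdash B\may C$ for some finite $B\subseteq Z$. The rules of
\kld{} that have premises remain valid in this notation, with $Z$ in place
of the finite body $A$. Indeed, an inference has finitely many premises, so
\rn{must-si} and \rn{may-si} let us use one finite subset of $Z$ for all of
them.

Call $Z$ \emph{$S$-free} if there is no finite $D\subseteq S$ with
$Z\gmust D$. The head of an imperative can only be enlarged by permitted
atoms, which explains the hypothesis of the next lemma.

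\begin{lemma}[Avoiding permitted atoms]\label{lem:avoid}
Let $Z$ be $S$-free, and suppose that $Z\gmay s$ for all $s\in S$. Then $Z$
is included in a maximal $S$-free set $X$, and any such $X$ is a model of
$R$ disjoint from $S$.
\end{lemma}

\begin{proof}
The union of a non-empty chain of $S$-free sets is $S$-free, so $X$ exists
by Zorn's lemma. If $s\in X\cap S$, then $X\gmust s$ by \rn{must-id}, which
is impossible.

Suppose that $B\must C\in R$, $B\subseteq X$ and $C\cap X=\emptyset$. Then
$X\gmust C$, so $C\neq\emptyset$. By maximality, for each $t\in C$ there is
a finite $D_t\subseteq S$ with $X\cup\{t\}\gmust D_t$. Let
$D=\bigcup_{t\in C}D_t$. This is a finite subset of $S$, so $X\gmay D$. By
\rn{must-union}, $X\cup\{t\}\gmust D$ for every $t\in C$. Now
\rn{must-trans} gives $X\gmust D$, a contradiction.
\end{proof}

\begin{lemma}[Refuting a permissive]\label{lem:refute}
If $R\nvdash A\may c$, there is a pair $(Y,X)\Vdash R$ with $A\subseteq Y$
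and $c\in X\setminus Y$.
\end{lemma}

\begin{proof}
By \rn{may-si}, $A\gmay c$ fails. By Zorn's lemma there is a maximal
$Y\supseteq A$ for which $Y\gmay c$ fails. Then $c\notin Y$, by \rn{may-id}.
Let
\[
S=\{\,t\notin Y\mid Y\gmay t\,\}.
\]
We claim that $Y\cup\{c\}$ is $S$-free. Suppose that $Y\cup\{c\}\gmust D$
for a finite $D\subseteq S$. If $D=\emptyset$, then \rn{may-falsum} gives
$Y\gmay c$. If $D\neq\emptyset$, we have $Y\gmay D$, and by maximality
$Y\cup\{t\}\gmay c$ for each $t\in D$; so \rn{may-trans-disj} gives
$Y\gmay c$. Both cases contradict the choice of $Y$.

Lemma~\ref{lem:avoid} now provides a model $X\supseteq Y\cup\{c\}$ of $R$
disjoint from $S$. By \rn{may-must} and \rn{may-so},
$\stp(R,Y)\subseteq Y\cup S$. Hence $\stp(R,Y)\cap X\subseteq Y$, and
$(Y,X)\Vdash R$.
\end{proof}

\begin{theorem}[Completeness for least models]\label{thm:main}
For every set $R$ of rules, finite or infinite, and every rule $r$, the
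following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $R\vdash r$;
\item every pair that satisfies $R$ satisfies $r$;
\item $R\models_\lm r$;
\item $\sigma R\models_\arb\sigma r$ for every substitution $\sigma$;
\item $\sigma R\models_\fin\sigma r$ for every substitution $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sound} gives (i)$\Rightarrow$(ii), and
Proposition~\ref{prop:pairs} gives (ii)$\Leftrightarrow$(iii).

(ii)$\Rightarrow$(i). Let $r=A\anyto C$ be underivable. If
$R\nvdash A\may c$ for some $c\in C$, the pair of Lemma~\ref{lem:refute}
refutes $r$ by (R2). Otherwise $R\vdash A\may C$, so $r$ is an imperative.
Then $A$ is $C$-free, because $A\gmust D$ with $D\subseteq C$ would yield
$r$ by \rn{must-si} and \rn{must-union}. Lemma~\ref{lem:avoid} gives a model
$X\supseteq A$ of $R$ disjoint from $C$. The pair $(X,X)$ satisfies $R$ and
refutes $r$ by (R1).

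For the remaining implications, inspection of (R1) and (R2) shows that, for
every rule $\rho$,
\begin{equation}\label{eq:subst}
(Y,X)\text{ refutes }\sigma\rho\iff
(\sigma^{-1}Y,\sigma^{-1}X)\text{ refutes }\rho .
\end{equation}
So (ii) passes from $R,r$ to $\sigma R,\sigma r$, and
Proposition~\ref{prop:pairs} gives (iv). Clearly (iv) implies (v). Finally,
suppose that $(Y,X)$ satisfies $R$ and refutes $r$. Take distinct atoms
$p,q,s$, and let $\sigma$ send $Y$ to $p$, $X\setminus Y$ to $q$, and all
other atoms to $s$. By~\eqref{eq:subst}, the pair $(\{p\},\{p,q\})$
satisfies $\sigma R$ and refutes $\sigma r$. It is $\fin$-admissible, so (v)
fails.
\end{proof}

\begin{theorem}[Completeness for the operational readings]\label{thm:limit}
For every set $R$ of rules, finite or infinite, and every rule $r$,
\begin{align*}
R\models_\fin r&\iff R\vdash_\fin r\iff
  R\cup\Forb(F)\vdash r\text{ for all finite }F,\\
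R\models_\arb r&\iff R\vdash_\arb r\iff
  R\cup\Free(F)\vdash r\text{ for all finite }F.
\end{align*}
In particular, one application of a limit rule, as the last step, always
suffices.
\end{theorem}

\begin{proof}
Let $R\models_\arb r$ and let $F$ be finite. By~\eqref{eq:limit}, every pair
that satisfies $R\cup\Free(F)$ is $\arb$-admissible, so it satisfies $r$ by
Proposition~\ref{prop:pairs}. Theorem~\ref{thm:main}, applied to the
infinite set $R\cup\Free(F)$, gives $R\cup\Free(F)\vdash r$. If this holds
for all finite $F$, then $R\vdash_\arb r$ by \rn{may-limit}.
Theorem~\ref{thm:sound} closes the cycle. The first line is proved in the
same way with $\Forb(F)$.
\end{proof}

\begin{corollary}[Model existence]\label{cor:model}
For every set $R$ of rules, $R\nvdash\top\must\bot$ if and only if $R$ has a
model, if and only if $\outw(R,\emptyset)\neq\emptyset$.
\end{corollary}

\begin{proof}
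Every pair refutes $\top\must\bot$. Apply Theorem~\ref{thm:main} and
Lemma~\ref{lem:pairs}(a,c).
\end{proof}

\section{Optimality}
\label{sec:optimal}

\subsection{When the limit rules are dispensable}

Say that \kld{} is \emph{$x$-complete for} $R$ if $R\models_x r$ implies
$R\vdash r$ for all $r$.

\begin{definition}
A set $R$ has the \emph{finite submodel property} if, for each model $X$ of
$R$ and finite $S\subseteq X$, some finite model $T$ of $R$ has
$S\subseteq T\subseteq X$. It has the \emph{finite gap property} if, for
each $(Y,X)\Vdash R$, finite $B\subseteq Y$ and $c\in X\setminus Y$, some
model $T$ of $R$ has $B\cup\{c\}\subseteq T\subseteq X$ and $T\setminus Y$
finite.
\end{definition}

\begin{theorem}[Range of the finitary calculus]\label{thm:range}
Let $R$ be a set of rules, and let $P$ range over all sets of permissives.
\begin{enumerate}[label=(\alph*)]
\item \kld{} is $\arb$-complete for every $R\cup P$ if and only if $R$ has
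  the finite gap property.
\item \kld{} is $\fin$-complete for every $R\cup P$ if $R$ has the finite
  submodel property. The converse holds whenever some atom does not occur in
  $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $R\cup P\nvdash r$, with $r=B\anyto C$. By
Theorem~\ref{thm:main}, some $(Y,X)\Vdash R\cup P$ refutes $r$. In case (R1)
let $S=B$. In case (R2) let $S=B\cup\{c\}$ for some
$c\in C\cap(X\setminus Y)$. The sets $R$ and $R\cup P$ have the same models.
So for any model $T$ of $R$ with $S\subseteq T\subseteq X$, the pair
$(Y\cap T,T)$ satisfies $R\cup P$, by Lemma~\ref{lem:pairs}(b), and it
refutes $r$. For (b), choose $T$ finite. For (a), choose $T$ with
$T\setminus Y$ finite in case (R2), and use the pair $(X,X)$ in case (R1).
By Proposition~\ref{prop:pairs}, $r$ is not entailed.

\emph{Necessity.} Let $(Y,X)\Vdash R$, let $B\subseteq Y$ be finite, and let
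$c\in X\setminus Y$. Put
\[
P=\{\,a\may c\mid a\notin Y\,\}\cup\{\,\top\may a\mid a\notin X\,\}.
\]
The pair $(Y,X)$ satisfies $R\cup P$ and refutes $B\may c$, so this rule is
not derivable. If \kld{} is $x$-complete for $R\cup P$, some $x$-admissible
pair $(Y',T)\Vdash R\cup P$ refutes it too. Thus $B\subseteq Y'$ and
$c\in T\setminus Y'$. The first part of $P$ forces $Y'\subseteq Y$, and the
second forces $T\setminus Y'\subseteq X$. Hence
$B\cup\{c\}\subseteq T\subseteq X$ and
$T\setminus Y\subseteq T\setminus Y'$. For $x=\arb$ this proves (a).

For (b), let $z$ not occur in $R$, and let $S$ be a finite subset of a model
$X$. Then $(X\setminus\{z\},X\cup\{z\})\Vdash R$. Apply the previous
paragraph to this pair, with $B=S\setminus\{z\}$, $c=z$ and $x=\fin$. It
gives a finite model $T$ with $S\subseteq T\subseteq X\cup\{z\}$. As $z$
does not occur in $R$, the set $T\cap X$ is a model as well.
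\end{proof}

\begin{corollary}\label{cor:finite}
If only finitely many atoms occur in heads of imperatives of $R$, then
$R\vdash r$ is equivalent to $R\models_x r$ under all three readings.
\end{corollary}

\begin{proof}
Let $H$ be the set of those atoms. The sets $T=X\cap(S\cup H)$ witness the
finite submodel property.
\end{proof}

This contains~\cite[Thm.~23]{PDB26}, and it allows any number of permissives
and of constraints $B\must\bot$. Call a relation between rule sets and rules
\emph{monotone} if it is preserved when the rule set is enlarged. The next
argument is of a kind familiar from the theory of structural consequence
relations~\cite{LS58}.

\begin{corollary}[Uniqueness]\label{cor:unique}
The relation $\vdash$ is the only monotone relation that is preserved by all
substitutions and agrees with entailment on finite rule sets.
\end{corollary}

\begin{proof}
It has these properties by Theorem~\ref{thm:main} and
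Corollary~\ref{cor:finite}. Let $\vdash'$ have them too. Since derivations
are finite and $\vdash'$ is monotone, $R\vdash r$ implies $R\vdash' r$. If
$R\nvdash r$, the proof of Theorem~\ref{thm:main} gives a substitution
$\sigma$ with at most three values such that
$\sigma R\not\models_\fin\sigma r$. The set $\sigma R$ is finite, so
$\sigma R\vdash'\sigma r$ fails, and therefore $R\vdash' r$ fails.
\end{proof}

\subsection{No effective calculus}

\begin{theorem}\label{thm:pi2}
Let $\Atoms$ be the set of natural numbers and $x\in\{\fin,\arb\}$. For
every computably enumerable $R$, the set $\{r\mid R\models_x r\}$ is
$\Pi^0_2$. For some decidable $R$ it is $\Pi^0_2$-complete, and so not
computably enumerable.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limit}, entailment says that for every finite $F$ a
finite derivation exists. This gives the upper bound.

Let $W_e$ be the $e$th computably enumerable set. The set
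$\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete~\cite{Soare87}. Fix
a computable pairing function. Let $K_e$ consist of $\langle e,0\rangle$ and
all $\langle e,s+1\rangle$ such that a new element enters $W_e$ at stage
$s$. The $K_e$ are disjoint, $K_e$ is infinite exactly when $W_e$ is, and
$R=\bigcup_e R_{K_e}$ is decidable. Let $r_e=\top\may\langle e,0\rangle$.

If $K_e$ is finite, the pair $(\emptyset,K_e)$ is admissible for both
readings, satisfies $R$ and refutes $r_e$. Conversely, let $(Y,X)\Vdash R$
refute $r_e$, so that $\langle e,0\rangle\in X\setminus Y$. Then
$K_e\subseteq X$, as $X$ is a model. Also $K_e\cap Y=\emptyset$, since
otherwise $\langle e,0\rangle\in\stp(R,Y)\cap X\subseteq Y$. So the gap
includes $K_e$. By Proposition~\ref{prop:pairs}, $R\models_x r_e$ if and
only if $W_e$ is infinite.
\end{proof}

\subsection{No repair with boundedly many premises}

The instances of \rn{may-trans-disj} have arbitrarily many premises. We show
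that this cannot be avoided, even for finite rule sets. An inference from a
finite set $Q$ to a rule $\rho$ is \emph{sound} if $Q\models_\fin\rho$. By
Corollary~\ref{cor:finite} this means $Q\vdash\rho$. As in the work of
Casanova, Fagin and Papadimitriou on database dependencies~\cite{CFP84}, we
exhibit a set that is closed under all short inferences but not under
entailment. For $n\ge2$ and distinct atoms $b_1,\dots,b_n,c$ let
\[
S_n=\{\,\top\may b_1\vee\dots\vee b_n,\quad b_1\may c,\ \dots,\ b_n\may c,
\quad c\must b_1\vee\dots\vee b_n\,\}.
\]
The set $S_2$ is the counterexample of~\cite[Thm.~9]{PDB26}.

\begin{theorem}\label{thm:arity}
For $n\ge2$, the set $S_n$ entails $\top\may c$. This rule is not derivable
from $S_n$ in the original calculus extended by all sound inferences with at
most $n+1$ premises.
\end{theorem}

\begin{proof}
One application of \rn{may-trans-disj} gives the entailment. Call a rule
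\emph{critical} if its body is empty and its head contains $c$. Let $\Gamma$
be the set of non-critical $\rho$ with $S_n\vdash\rho$. It includes $S_n$
and omits $\top\may c$, so it suffices to show that $\Gamma$ is closed under
the extended calculus. Consider the $n+2$ \emph{test pairs}
\[
\pi_i=(\{b_i\},\{b_i,c\})\quad(1\le i\le n),\qquad
\pi'=(\emptyset,\{c\}),\qquad \pi''=(\emptyset,\{b_1,c\}).
\]
Each of them refutes every critical rule. Lemma~\ref{lem:sound} gives two
facts.
\begin{enumerate}[label=(F\arabic*)]
\item The sets $\emptyset$ and $\{b_i,c\}$ satisfy every rule derivable from
  $S_n$.
\item A test pair that satisfies $Q\subseteq\Gamma$ satisfies every rule
  derivable from $Q$.
\end{enumerate}

Let $\rho\in\Gamma$ have body $B$. If $\pi_i$ refutes $\rho$, then by (F1)
it does so by (R2); as $\rho$ is not critical, $B=\{b_i\}$. If $\pi'$
refutes $\rho$, it does so by (R1), since $\rho$ is not critical. Then
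$\rho$ is an imperative with $B\subseteq\{c\}$, and $B=\{c\}$ because
$\emptyset$ satisfies $\rho$. If $\pi''$ refutes $\rho$, then by (F1) it
does so by (R2), and $B=\emptyset$. These bodies are distinct, so at most
one test pair refutes $\rho$.

Consequently any $Q\subseteq\Gamma$ with at most $n+1$ members is satisfied
by some test pair. By (F2), no critical rule is derivable from $Q$. So
$\Gamma$ is closed under sound inferences with at most $n+1$ premises. This
covers all rules of the original calculus except \rn{must-trans} and
\rn{may-trans}.

Applied to members of $\Gamma$, these two rules give conclusions derivable
from $S_n$, by Lemma~\ref{lem:sound} and Theorem~\ref{thm:main}. By (F1) no
derivable imperative has an empty body, so the conclusion of \rn{must-trans}
is not critical. If the conclusion of \rn{may-trans} were critical, its
premises would include $\top\may B$ and $c\must b$ for some $b\in B$. By
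(F1), $b\in\{b_1,c\}\cap\{b_2,c\}$. Then $b=c$, and the premise $\top\may B$
would be critical, a contradiction.
\end{proof}

The bound $n+1$ is exact, since $S_n$ has $n+2$ members.

\section{Consequences for \kltwo}
\label{sec:kl2}

We use the definitions of~\cite[\S4]{ESS20}, as presented
in~\cite[\S8]{PDB26}. Rules are now built from \emph{literals} $a$ and
$\nt a$, and $\cmp\ell$ is the complement of $\ell$. All preceding results
apply with literals in the role of atoms. A \emph{valuation} is a set of
literals that contains exactly one of $a,\nt a$ for each atom $a$. A set of
literals is \emph{violating} for $R$ if it is included in no valuation that
satisfies $R$. Put
\begin{align*}
\Cons&=\{\,a\wedge\nt a\must\bot\mid a\in\Atoms\,\},\\
\aux(R)&=\{\,V\setminus\{\ell\}\must\cmp\ell\mid
  V\text{ finite and violating for }R,\ \ell\in V\,\},\\
R^+&=R\cup\Cons\cup\aux(R).
\end{align*}
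The \kltwo{} outcomes of $R$ are the \klone{} outcomes of $R^+$. So
$R\models^2_x r$ means that $R^+$ and $(R\cup\{r\})^+$ have the same
outcomes under the reading $x$. There are two further inference rules:
$\nt$\rn{-left} yields the members of $\Cons$, and $\nt$\rn{-right} leads
from $A\wedge\ell\must\bot$ to $A\must\cmp\ell$. Adding them to the original
calculus gives the \emph{original calculus of} \kltwo. Adding them to \kld{}
gives \kltwod, whose derivability relation we write $\vdash_2$.

Part (a) of the next lemma, and the change of a valuation at one atom in the
proof of (d), are taken from~\cite[App.~A]{PDB26}.

\begin{lemma}\label{lem:kl2}
Let $R$ be any set of \kltwo{} rules.
\begin{enumerate}[label=(\alph*)]
\item Every valuation that satisfies $R$ satisfies $R^+$.
\item $R\vdash_2 r$ if and only if $R^+\vdash r$.
\item If every valuation that satisfies $R$ satisfies $Q$, then
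  $(R\cup Q)^+=R^+\cup Q$.
\item If $R$ has finitely many imperatives, then $R^+$ has the finite
  submodel property.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a valuation satisfies $\Cons$. If it includes $V\setminus\{\ell\}$
with $V$ violating, it omits $\ell$ and so contains $\cmp\ell$.

(b) From left to right it suffices to show that $\{r\mid R^+\vdash r\}$ is
closed under $\nt$\rn{-right}. If $R^+\vdash A\wedge\ell\must\bot$, then
$A\cup\{\ell\}$ is violating, by (a) and Lemma~\ref{lem:sound}. So
$A\setminus\{\ell\}\must\cmp\ell$ is in $\aux(R)$, and \rn{must-si} gives
$A\must\cmp\ell$.

From right to left, let $Q=\{r\mid R\vdash_2 r\}$. This set includes
$R\cup\Cons$ and is closed under \kld, so it suffices to show
$\aux(R)\subseteq Q$. By $\nt$\rn{-right} it is enough that $V\must\bot\in Q$
for every finite violating $V$. If not, $V$ is $\emptyset$-free with respect
to $Q$. Lemma~\ref{lem:avoid} gives a maximal $\emptyset$-free
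$M\supseteq V$, which is a model of $Q$. If $\ell\notin M$, then by
maximality $B\wedge\ell\must\bot\in Q$ for some finite $B\subseteq M$. Hence
$B\must\cmp\ell\in Q$ and $\cmp\ell\in M$. As $M\models R\cup\Cons$, it is a
valuation that satisfies $R$ and includes $V$, a contradiction.

(c) The sets $R$ and $R\cup Q$ have the same violating sets.

(d) Let $S$ be a finite subset of a model $X$ of $R^+$. Let $L$ be the
finite set of literals over the atoms that occur in $S$ or in an imperative
of $R$. Then $T=X\cap L$ includes $S$ and satisfies $R\cup\Cons$. Let
$W\must\cmp\ell$ belong to $\aux(R)$, with $W\subseteq T$. Then
$\cmp\ell\in X$, and we must show that $\ell\in L$. Suppose not. A valuation
that includes $W$ and satisfies $R$ could be changed at the atom of $\ell$
to one that includes the violating set $W\cup\{\ell\}$ and still satisfies
$R$. So $W$ is violating, and hence so is $W\cup\{\cmp\ell\}$. Thus
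$W\must\ell\in\aux(R)$ and $\ell\in X$, contrary to $X\models\Cons$.
\end{proof}

\begin{theorem}[Completeness for \kltwo]\label{thm:kl2}
Let $R$ be any set of \kltwo{} rules.
\begin{enumerate}[label=(\alph*)]
\item $R\models^2_\lm r$ if and only if $R\vdash_2 r$. In particular,
  \kltwod{} is sound under all three readings.
\item $R\models^2_\arb r$ if and only if $R\cup\Free(F)\vdash_2 r$ for every
  finite set $F$ of literals, where $\Free(F)$ permits all literals outside
  $F$.
\item If $R$ has finitely many imperatives, then $R\models^2_\fin r$ if and
  only if $R\vdash_2 r$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each of the three cases we first prove the decomposition
\begin{equation}\label{eq:decomp}
R\models^2_x r\iff R^+\models_x r .
\end{equation}
Either side implies that all outcomes of $R^+$ under the reading $x$ satisfy
$r$. Assume this, and let $M$ be a valuation that satisfies $R$, and hence
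$R^+$. For $x\in\{\lm,\arb\}$, $M$ is an outcome from itself, so
$M\models r$. In case (c), suppose that $r=B\must C$ and $B\subseteq M$.
Lemma~\ref{lem:kl2}(d) gives a finite model $T$ of $R^+$ with
$B\subseteq T\subseteq M$. It is an outcome from itself, so it meets $C$,
and again $M\models r$. By Lemma~\ref{lem:kl2}(c),
$(R\cup\{r\})^+=R^+\cup\{r\}$. The two sides of~\eqref{eq:decomp} are then
the same statement.

Now combine~\eqref{eq:decomp} and Lemma~\ref{lem:kl2}(b) with
Theorem~\ref{thm:main} for (a), with Theorem~\ref{thm:limit} for (b), and
with Theorems~\ref{thm:sound} and~\ref{thm:range}(b) for (c). For (b) we
also use $(R\cup\Free(F))^+=R^+\cup\Free(F)$, an instance of
Lemma~\ref{lem:kl2}(c). Soundness under the operational readings follows
from (a) and Lemma~\ref{lem:traces}.
\end{proof}

Equation~\eqref{eq:decomp} is the decomposition stated
in~\cite[Prop.~6]{ESS20}, which PDB prove for finite $R$. With finite inputs
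it fails in general, and so does monotonicity.

\begin{proposition}[Non-monotonicity]\label{prop:nonmono}
Let $p,q,a_0,a_1,\dots$ be distinct atoms, and put
\[
R=\{\,p\must a_i,\ q\must a_i\mid i\ge0\,\},\qquad
R'=R\cup\{p\must q\},\qquad r=p\wedge q\must\bot .
\]
Then $R\models^2_\fin r$ and $(R')^+\models_\fin r$, but
$R'\not\models^2_\fin r$. Hence no calculus with a monotone derivability
relation, finitary or not, is sound and complete for $\models^2_\fin$ on all
rule sets.
\end{proposition}

\begin{proof}
A finite model of $R$ contains neither $p$ nor $q$. So every
$\fin$-admissible pair that satisfies $R$ satisfies $r$, and
$(R')^+\models_\fin r$.

We have $R^+\subseteq(R\cup\{r\})^+$. By Lemmas~\ref{lem:traces}
and~\ref{lem:pairs}(d), to prove $R\models^2_\fin r$ it remains to show that
each $\fin$-admissible $(Y,X)\Vdash R^+$ satisfies each rule
$V\setminus\{\ell\}\must\cmp\ell$ of $\aux(R\cup\{r\})$. This is trivial
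unless $V\setminus\{\ell\}\subseteq X$. In that case $V$ omits one of $p,q$,
say $q$. If a valuation $M\supseteq V$ satisfied $R$, then
$(M\setminus\{q\})\cup\{\nt q\}$ would include $V$ and satisfy $R\cup\{r\}$.
So $V$ is violating for $R$, and the rule already belongs to $R^+$.

The valuation consisting of all atoms satisfies $R'$, and so does the one
consisting of all negated atoms. Thus no singleton is violating for $R'$,
and no rule of $(R')^+$ has an empty body. Hence
$\emptyset\in\out((R')^+,\emptyset)$. But $\{p\}$ is violating for
$R'\cup\{r\}$, so $(R'\cup\{r\})^+$ contains $\top\must\nt p$, which
$\emptyset$ does not satisfy.
\end{proof}

\begin{theorem}[Incompleteness of the original \kltwo]\label{thm:kl2-arity}
For $n\ge2$, $S_n\models^2_x\top\may c$ under all three readings. This rule
is not derivable from $S_n$ in the original calculus of \kltwo, even after
adding all inferences with at most $n+1$ premises that are sound for
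\kltwo.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:kl2}, \kltwo{} entailment from a finite set coincides
with $\vdash_2$ under all readings. This gives the first claim. The two
negation rules are sound and have at most one premise. So the proof of
Theorem~\ref{thm:arity} applies with $\vdash_2$ in place of $\vdash$, once
(F1) and (F2) are verified for $\vdash_2$.

Every pair $(Y,X)$ without negated atoms satisfies $\Cons\cup\aux(S_n)$. For
$\Cons$ this is clear. Let $V$ be finite and violating for $S_n$, with
$\ell\in V$ and $V\setminus\{\ell\}\subseteq X$. Then $V$ has at most one
negated atom. If $\cmp\ell\notin V$, then $V$ extends to a valuation with at
most one negated atom. That valuation contains $b_1$ or $b_2$ and so
satisfies $S_n$, which is impossible. Hence the head of
$V\setminus\{\ell\}\must\cmp\ell$ lies in its body, and no pair refutes it.

It follows that $\emptyset$ and the sets $\{b_i,c\}$ are models of $S_n^+$.
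Lemmas~\ref{lem:kl2}(b) and~\ref{lem:sound} give (F1). For (F2), let
$Q\subseteq\Gamma$. By Lemma~\ref{lem:kl2}(a,b), every valuation that
satisfies $S_n$ satisfies $Q$, so $\aux(Q)\subseteq\aux(S_n)$. A test pair
that satisfies $Q$ therefore satisfies $Q^+$, and hence every $\rho$ with
$Q\vdash_2\rho$.
\end{proof}

\section{Philosophical Significance}
\label{sec:philosophy}

ESS separate the question of which acts a set of rules supports from the
question of which further rules it supports. For finite sets, PDB showed
that \kld{} answers the second in full. Theorem~\ref{thm:main} identifies
what it misses for infinite sets. An operational entailment that is not
derivable is destroyed by a substitution that identifies some acts. In
Theorem~\ref{thm:counter}, for instance, permitting $c$ is harmless only
because $c$ would commit the agent to more acts than it can finish. If a
consequence counts as formal when it survives substitution, then \kld{}
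captures all formal consequences.

PDB also observe that the passage from consistency to the existence of an
outcome, suggested in footnote~24 of~\cite{ESS20}, would need infinite
packages of acts~\cite[\S9]{PDB26}. Corollary~\ref{cor:model} shows that
these suffice. Every consistent set of rules has a least-model outcome, and
each act in it is grounded by finitely many applications of the rules.

\section{Conclusion}
\label{sec:conclusion}

Each of the three readings of \klone{} has a sound and complete calculus for
arbitrary sets of rules. For least models it is \kld{} itself. For the
operational readings it is \kld{} with one limit rule, and no effective
calculus can take its place. The least-model and arbitrary-input results
carry over to \kltwo, while its finite-input entailment is not monotone on
infinite sets. Neither original calculus can be completed by sound
inferences with a bounded number of premises. The proofs given here have not
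been mechanized, and they do not address the first-order system KL$_3$,
whose completeness remains open.

\end{document}
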